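# The Smoothed Problem Is Harder: Query Complexity of Stationarity in Adversarial Training with Fixed Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with fixed candidate perturbations minimizes an average of maxima of smooth losses. Sert (2026) smooths each maximum, makes the smoothed gradient small, and deduces that an average of $\rho$-active gradients has norm $O(\zeta)$. For $\rho=\zeta$ this takes $\tilde O(\zeta^{-5})$ queries. We determine how far this rate can be improved. We assume globally Lipschitz, smooth losses and a bounded initial gap. We fix these constants and take the worst case over the dimension and the number of examples. With two candidates, making the smoothed gradient small at a temperature at most $\rho=\zeta$ costs $\Theta(\zeta^{-7/2})$ queries. The lower bound covers all randomized algorithms, and all regularizers of that width that are shared by the examples. The original nonsmooth problem costs only $\tilde\Theta(\zeta^{-3})$ queries. Smoothing therefore replaces it by a polynomially harder problem. The faster algorithm penalizes movement of the adversary's weights, and these penalties pay for the variance of its gradient estimator. More generally, for $\rho=\zeta^a$ with $1\le a<2$, the optimal exponents are $3+a/2$ for the smoothed problem and $2+a$ for the original one.

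***Keywords:*** adversarial training; entropic smoothing; oracle complexity; lower bounds; variance reduction.

## 1 Introduction

Adversarial training fits a model to the worst perturbation of each input (Madry et al., 2018). Once $K$ candidate perturbations per input are fixed, the training loss is an average of maxima. Sert (2026) measures progress on this loss with two tolerances. For each example, one may mix the gradients of the candidates whose loss is within $\rho$ of the maximum. A point is $(\rho,\zeta)$-stationary if these mixtures can be chosen so that their average has norm at most $\zeta$.

Sert reaches such points in two steps. Stochastic gradient descent makes the gradient of an entropic smoothing small. A transfer theorem then converts the small gradient into stationarity of the original loss (Sert, 2026, Theorem 9 and Corollary 10). The cost is $\tilde O(\rho^{-1}\zeta^{-4})$ queries, where the tilde hides logarithms.

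One expects variance reduction to improve the first step. The second step looks harmless, since it only asks for a temperature slightly below $\rho$. We show that it is not harmless. Its hypothesis is polynomially more expensive to achieve than its conclusion.

Our results concern globally Lipschitz and smooth losses with a bounded initial gap, in the worst case over the dimension and the number of examples. In the following summary these constants are fixed, $\rho=\zeta^a$ with $1\le a<2$, and $\zeta\to0$.

- We prove that a smoothed gradient of norm $\zeta$ requires $\Omega(\rho^{-1/2}\zeta^{-3})$ queries, already for $K=2$. This holds for every shared regularizer of width $\rho$, even one chosen after the run. A known method attains the bound.
- We give an algorithm that finds a $(\rho,\zeta)$-stationary point with $\tilde O(\rho^{-1}\zeta^{-2})$ queries, for any $K$.
- We prove that $(\rho,\zeta)$-stationarity requires $\Omega(\rho^{-1}\zeta^{-2})$ queries for $K\ge2$.

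Both lower bounds come from one construction. Section 2 discusses earlier work, and Section 3 contains the construction and the algorithms. Section 4 combines the bounds, with their dependence on all parameters, and Section 5 concludes.

## 2 Related Work

Three groups of results bear on ours. Section 2.1 treats known rates, Section 2.2 variance reduction, and Section 2.3 lower bounds.

### 2.1 Smoothing and nonsmooth stationarity

Entropic smoothing of a maximum is classical (Nesterov, 2005). The closest work is Sert (2026), whose objective and stationarity notion we adopt. Liu et al. (2025) apply log-mean-exp smoothing to expected maxima and obtain Goldstein stationarity with $\tilde O(\zeta^{-6})$ samples. Luo et al. (2026) transfer smoothed stationarity to the nearly active gradients of a single maximum. Drusvyatskiy & Paquette (2019) combine smoothing with finite-sum methods, at a cost that grows with the number of examples.

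Two methods without smoothing also apply. A candidate that is active within distance $\delta$ of a point is $2G\delta$-active at that point, where $G$ bounds the gradients. Hence the Moreau-envelope guarantee of Davis & Drusvyatskiy (2019) gives $(\zeta,\zeta)$-stationarity in $O(\zeta^{-4})$ queries. The Goldstein guarantee of Cutkosky et al. (2023) likewise gives $O(\rho^{-1}\zeta^{-3})$ for $\rho\le\zeta$. Their rate is optimal for Goldstein stationarity of general Lipschitz functions (Kornowski, 2026). For our criterion, Theorem 8 saves a factor $1/\zeta$, up to logarithms.

### 2.2 Variance reduction

SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) need $O(\zeta^{-3})$ queries for smooth losses. Condat & Richtárik (2025) analyse PAGE under weak convexity. Our Proposition 6 is a minibatch version of their argument, and we claim no novelty for it.

Our algorithm uses nested reference points, as in Zhou et al. (2018), arranged in a binary tree, as in Asi et al. (2021). Penalties centred at several past iterates appear in the recursive regularization of Allen-Zhu (2018). To our knowledge, the new step is to place such penalties on the adversary's weights. There they offset the variance, while their gradients only change how the candidates are mixed.

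### 2.3 Lower bounds

Carmon et al. (2020) and Arjevani et al. (2023) prove lower bounds for smooth problems with chains of hidden directions. Zhou & Gu (2019) treat weakly convex finite sums for linear-span methods. Peng et al. (2026) treat individually smooth finite sums for all randomized methods. They hide each direction in weakly biased signs and add up the costs of the stages. Our proof uses both devices.

These bounds do not settle our question. The curvature of a smoothed maximum has a special form, and our oracle reveals every candidate separately. We therefore need the kink itself to carry the hidden direction.

## 3 Methodology

Section 3.1 defines the two problems. Sections 3.2 to 3.4 prove the lower bounds, and Sections 3.5 and 3.6 prove the upper bounds. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Problem setting

An instance consists of a starting point $\theta_0$ and real-valued losses $\ell_{ik}$ on a Euclidean space, for $i\le n$ and $k\le K$. Define

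$$F(\theta)=\frac1n\sum_i\max_k\ell_{ik}(\theta),\qquad \mathcal G_\rho(\theta)=\frac1n\sum_i\operatorname{conv}\Big\{\nabla\ell_{ik}(\theta):\ \ell_{ik}(\theta)\ge\max_l\ell_{il}(\theta)-\rho\Big\}.$$

A point is **$(\rho,\zeta)$-stationary** if $\operatorname{dist}(0,\mathcal G_\rho(\theta))\le\zeta$.

**Assumption 1.** Each $\nabla\ell_{ik}$ is $\beta$-Lipschitz and has norm at most $G$ everywhere, and $F(\theta_0)-\inf F\le D$.

A query $(i,\theta)$ returns the values and gradients of all $K$ losses of example $i$ at $\theta$. An algorithm knows $n,K,G,\beta,D$ and $\theta_0$. It may randomize, choose queries adaptively, revisit examples, and output any point.

The entropic smoothing is $F_\tau=\frac1n\sum_if_i$, where $f_i=\tau\log\big(K^{-1}\sum_ke^{\ell_{ik}/\tau}\big)$. Let $q_i(\theta)$ be the vector of Gibbs weights, $q_{ik}\propto e^{\ell_{ik}/\tau}$. Theorems 3 and 6 of Sert (2026) and their proofs give

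$$F-\tau\log K\le F_\tau\le F,\qquad \nabla f_i=\sum_kq_{ik}\nabla\ell_{ik},\qquad \|q_i(\theta)-q_i(\theta')\|_1\le\frac G\tau\|\theta-\theta'\|. \tag{1}$$

For $K=2$ we allow more general smoothings. A **rule of width $\rho$** is a nondecreasing map $\mu:\mathbb R\to[0,1]$ with $\mu(-\rho)\le1/3$ and $\mu(\rho)\ge2/3$. Its smoothed gradient is

$$g_\mu=\frac1n\sum_i\big[\mu(\ell_{i1}-\ell_{i2})\nabla\ell_{i1}+(1-\mu(\ell_{i1}-\ell_{i2}))\nabla\ell_{i2}\big].$$

For every $\tau\le\rho$, the gradient $\nabla F_\tau$ has this form. More generally, a maximizer of $q\ell_1+(1-q)\ell_2-R(q)$ over $q\in[0,1]$ is nondecreasing in $\ell_1-\ell_2$, whatever the regularizer $R$. The width condition only asks that a candidate trailing by $\rho$ receive weight at most $1/3$. A point is **$(\rho,\zeta)$-smoothed-stationary** if $\|g_\mu(\theta)\|\le\zeta$ for some rule of width $\rho$.

Let $Q(\rho,\zeta)$ be the least query budget with which some algorithm outputs a $(\rho,\zeta)$-stationary point with probability at least $1/2$, on every instance with $K=2$ satisfying Assumption 1. Define $Q^{\rm sm}(\rho,\zeta)$ in the same way for smoothed-stationary points.

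### 3.2 A family of hard instances

The instance hides $T$ unit vectors in $\mathbb R^d$, one per stage. Each example carries one slightly biased sign per stage. The kink turns this bias into a weak force that rotates a shared variable $y$ toward the current hidden vector. In turn, $y$ pulls a variable $x_j$ into a small well around that vector, which opens the next stage.

Fix a bias $\alpha$ and integers $d,T$ with

$$0<\alpha\le\tfrac12,\qquad d\ge C_*\log(1/\alpha),\qquad 1\le T\le d/\alpha^2, \tag{2}$$

where $C_*$ is a large absolute constant. The variable is $\theta=(x,y)$, with $x=(x_1,\dots,x_T)$ and all blocks $x_j,y$ in $\mathbb R^d$. We write $y^\circ$ for the first coordinate of a vector $y$.

**Hidden vectors.** Greedy packing and Hoeffding's inequality give at least $e^{(d-1)/8}$ vectors in $\{\pm1\}^{d-1}$ with pairwise Hamming distance above $(d-1)/4$. Scale them to norm $4/5$ and prepend the coordinate $3/5$. This gives a set $\mathcal U$ of at least $e^{d/16}$ unit vectors, with $u^\circ=3/5$ and pairwise distances above $0.8$. Draw $u_1,\dots,u_T$ independently and uniformly from $\mathcal U$, and put $s_j=\|x_j-u_j\|$.

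**Gates.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\gamma_j(x)=\chi(10s_j-2)\Big[1-\chi\Big(\sum_{l<j}\chi(10s_l-1)\Big)\Big].$$

The *current stage* of $\theta$ is the least $j$ with $s_j>0.2$, if there is one.

**Common part.** Fix smooth nonnegative scalar functions with the following properties.

- $W$ is nondecreasing, equals $0$ on $[0,0.05]$ and $1$ on $[0.35,\infty)$, and has $W'\ge1$ on $[0.1,0.3]$.
- $V_1$ is constant near $0$ and has $|V_1'|\le5$, with $V_1'=-5$ on $[1,4]$ and $V_1'=5$ on $[5,\infty)$.
- $V_2$ has $-10\le V_2'\le0$, with $V_2'=-10$ on $(-\infty,1]$ and $V_2'=0$ on $[2,\infty)$.

Put $V(y)=V_1(\|y\|)+V_2(y^\circ)$, $v(y)=\chi(2\|y\|-1)\,y/\|y\|$ with $v(0)=0$, and $h(z)=\sqrt{1+\|z\|^2}$. Define

$$H(\theta)=\sum_jh\big(x_j-\gamma_j(x)v(y)\big),\qquad S(\theta)=V(y)+\alpha\lambda_1\sum_jW(s_j)+\alpha\lambda_2H(\theta).$$

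The positive absolute constants $\lambda_1,\lambda_2$ are chosen in Lemma 2. The purpose of $V$ is the implication

$$\|\nabla V(y)\|\le4\quad\Longrightarrow\quad y^\circ>1\ \text{ and }\ 4<\|y\|\le20. \tag{3}$$

Indeed, if $y^\circ\le1$, the first partial derivative is at most $-5$. If $y^\circ>1$, the radial derivative is at most $-5$ for $\|y\|\le4$, and at least $5-20/\|y\|>4$ for $\|y\|>20$.

**Examples.** An example is a triple $(a,\omega,b)$. The vector $a$ is uniform on the sphere of radius $\sqrt d$, and $\omega$ is uniform on $[0,\pi]$. They are independent of each other and of the hidden vectors. Given all of these, $b_1,\dots,b_T$ are independent signs with means $-\alpha\operatorname{sgn}\langle a,u_j\rangle$. The two losses of the example are $S+Z$ and $S-Z$, where

$$Z(\theta)=\langle a,y\rangle+4\cos\Big(\omega-\frac\pi2\sum_jb_j\gamma_j(x)\Big).$$

The instance consists of $n$ examples drawn independently given the hidden vectors. Thus $F=S+\mathbb E_n|Z|$, where $\mathbb E_n$ averages over the examples.

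**Lemma 1 (Regularity).** At any point, every gate other than that of the current stage vanishes together with its derivatives. Each $\nabla\gamma_j$ and each block of $\nabla H$ has norm at most $C$. Every loss has Hessian norm at most $C$ and gradient norm at most $C\sqrt d$.

*Proof.* If $j$ is not current, then $s_j\le0.2$, or $s_l>0.2$ for some $l<j$. In either case one factor of $\gamma_j$ vanishes to all orders.

The function $\Sigma=\sum_{l<j}\chi(10s_l-1)$ is nonnegative and has a block-diagonal Hessian of norm at most $C$. Hence $\|\nabla\Sigma\|^2\le C\Sigma$. The derivatives of $\chi(\Sigma)$ vanish unless $\Sigma\le1$. So the first two derivatives of $\gamma_j$ are bounded by $C$.

Consequently the map $\theta\mapsto(x_j-\gamma_jv)_j$ has bounded first and second derivatives. At each point its second derivative is nonzero in at most one output block. The chain rule bounds $\nabla^2H$ and each block of $\nabla H$ by $C$. The sum $\sum_jW(s_j)$ is block separable. Hence $\|\nabla^2S\|\le C$ and $\|\nabla S\|\le C(1+\alpha\sqrt T)\le C\sqrt d$. Finally, $\|\nabla Z\|\le\sqrt d+C$, and $\|\nabla^2Z\|\le C$ because $a$ appears only in a linear term. ▫

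We record a formula for later use. Fix $\theta$ and let $j$ be its current stage, or any stage if there is none. With $\omega'=b_j\omega-\frac\pi2\gamma_j(x)$,

$$Z=\langle a,y\rangle+4\cos\omega',\qquad\nabla_yZ=a,\qquad\nabla_xZ=2\pi\sin\omega'\,\nabla\gamma_j. \tag{4}$$

Call the law in which $b_j$ is an independent unbiased sign the *fair law*. Under it, $\omega'$ is uniform modulo $2\pi$ and independent of $a$. The true law of $(a,\omega,b_j)$ has density $1-\alpha b_j\operatorname{sgn}\langle a,u_j\rangle$ with respect to the fair law.

### 3.3 Stationary points reveal the hidden vectors

In this section the hidden vectors are fixed. Call a nondecreasing $\sigma:\mathbb R\to[-1,1]$ *admissible* if $\sigma(-1)\le-1/3$ and $\sigma(1)\ge1/3$. Define

$$\bar g_\sigma=\nabla S+\mathbb E[\sigma(Z)\nabla Z],\qquad\hat g_\sigma=\nabla S+\mathbb E_n[\sigma(Z)\nabla Z].$$

If $\mu$ is a rule of width $2$, then $g_\mu=\hat g_\sigma$ for the admissible function $\sigma(z)=2\mu(2z)-1$.

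**Lemma 2 (Population gradient).** There are absolute constants $\lambda_1,\lambda_2>0$ and $\kappa\in(0,1/2)$ with the following property. If $\sigma$ is admissible and $\|\bar g_\sigma(\theta)\|\le2\kappa\alpha$, then $s_j<0.1$ for all $j$.

*Proof.* Choose $\lambda_2\le1$ so that $\lambda_2\|\nabla_yH\|\le1/2000$ everywhere, and put $\kappa=\lambda_2/5000$. For unit $w$ we have $\mathbb E\langle a,w\rangle^2=1$, so $\|\mathbb E[\sigma(Z)a]\|\le1$. The $y$-block of $\bar g_\sigma$ then gives $\|\nabla V(y)\|\le4$, and (3) applies.

Under the fair law, $\mathbb E[\sigma(Z)\sin\omega']=0$ by the symmetry $\omega'\mapsto-\omega'$. Under the true law, (4) therefore gives $\|\mathbb E[\sigma(Z)\nabla_xZ]\|\le C\alpha$. So the $x_j$-block of $\bar g_\sigma$ has norm at least $\alpha(\lambda_1W'(s_j)-C)$, with $C$ independent of $\lambda_1$. Taking $\lambda_1=C+1$ shows that no $s_j$ lies in $[0.1,0.3]$.

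Suppose some $s_j$ exceeds $0.3$, and take the least such $j$. In a neighbourhood of $\theta$, $\gamma_j=1$ and the other gates vanish. Hence $Z=\langle a,y\rangle+4b_j\sin\omega$ there. Write $u=u_j$ and $\hat y=y/\|y\|=v(y)$. We reach a contradiction in two cases.

*Case 1: $\|\hat y-u\|\le0.1$.* Let $w=(x_j-u)/s_j$. The inner product of $w$ with the $x_j$-block of $\bar g_\sigma$ is

$$\alpha\lambda_1W'(s_j)+\alpha\lambda_2\frac{\langle x_j-\hat y,w\rangle}{h(x_j-\hat y)}\ \ge\ \alpha\lambda_2\frac{s_j-0.1}{s_j+1.1}\ \ge\ \frac{\alpha\lambda_2}7>2\kappa\alpha.$$

*Case 2: $\|\hat y-u\|>0.1$.* Write $u=\cos\phi\,\hat y+\sin\phi\,w$, with $\phi\in[0,\pi]$ and $w$ a unit vector orthogonal to $y$. First coordinates give $\|\hat y+u\|\ge3/5$, so

$$\sin\phi=\tfrac12\|\hat y-u\|\,\|\hat y+u\|\ge0.03.$$

If $V_2'(y^\circ)\ne0$, then $0<\hat y^\circ<1/2<u^\circ$, and hence $w^\circ>0$. In all cases $\langle\nabla V,w\rangle=V_2'(y^\circ)w^\circ\le0$.

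Put $a'=\langle a,\hat y\rangle$, $a''=\langle a,w\rangle$ and $z=\|y\|a'$. Then

$$\mathbb E[\sigma(Z)\mid a]=k_+(z)-\alpha\operatorname{sgn}\langle a,u\rangle\,k_-(z),\qquad k_\pm(z)=\tfrac12\mathbb E_\omega\big[\sigma(z+4\sin\omega)\pm\sigma(z-4\sin\omega)\big].$$

Monotonicity gives $k_-\ge0$. Since $\mathbb P(\sin\omega\ge1/2)=2/3$, admissibility gives $k_-(z)\ge2/9$ for $|z|\le1$. Averaging over the reflection $a''\mapsto-a''$ yields

$$\mathbb E[\sigma(Z)a'']=-\alpha\,\mathbb E\big[k_-(z)\,|a''|\,\mathbf 1\{|a''|\sin\phi>|a'\cos\phi|\}\big]\le-\tfrac29\alpha\,\mathbb P\big(|a'|<0.03,\ |a''|>1\big).$$

The inequality uses $\|y\|\le20$. The law of $(a',a'')$ depends only on $d$ and tends to that of two independent standard normals. The limiting probability exceeds $0.007$, so the probability is at least $0.005$ when $C_*$ is large. The inner product of $w$ with the $y$-block of $\bar g_\sigma$ is thus at most $-\alpha/900+\alpha/2000<-2\kappa\alpha$. ▫

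We now pass to finitely many examples. Let $y_0$ minimize the coercive function $\bar F(y)=V(y)+\mathbb E|\langle a,y\rangle+4\cos\omega|$, and put $\theta_0=(0,y_0)$. This point depends on neither the hidden vectors nor the examples.

**Lemma 3 (Finite training set).** There is an absolute constant $\kappa'>0$ such that, for $n$ large enough in terms of $d,T,\alpha$, both of the following hold with probability at least $9/10$.

1. Every $(2,\kappa\alpha)$-smoothed-stationary point and every $(\kappa'\alpha,\kappa\alpha)$-stationary point has $s_j<0.1$ for all $j$.
2. $F(\theta_0)-\inf F\le C\alpha T$.

*Proof.* At most one gate is nonzero at any point. Hence $Z(\theta)=\langle\xi,\Phi(\theta)\rangle$, where

$$\xi=\big(a,\ \cos\omega,\ (b_j\sin\omega)_j\big),\qquad\Phi=\Big(y,\ 4\cos\big(\tfrac\pi2\textstyle\sum_j\gamma_j\big),\ \big(4\sin\tfrac\pi2\gamma_j\big)_j\Big).$$

The Jacobian of $\Phi$ has norm at most $C$.

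Let $\delta=\kappa'\alpha$, with $\kappa'\le1$. By a half-space we mean an open or closed half-space, the empty set, or the whole space. Intersections of two half-spaces form a class of finite VC dimension. Their empirical frequencies therefore converge uniformly, at a distribution-free rate (Vapnik & Chervonenkis, 1971). The vector $\xi$ is bounded, and $\langle\xi,w\rangle_+=\int_0^\infty\mathbf 1\{\langle\xi,w\rangle>z\}\,dz$. So for large $n$, with probability at least $9/10$,

$$\big|(\mathbb E_n-\mathbb E)\big[\mathbf 1\{\xi\in\mathcal H\}\langle\xi,w\rangle_+\big]\big|\le\delta\|w\|\quad\text{for all half-spaces }\mathcal H\text{ and all }w. \tag{5}$$

Assume (5). We have $\sigma(Z)=-1+\int_{-1}^1\mathbf 1\{\sigma(Z)>z\}\,dz$, and each set $\{\sigma(Z)>z\}$ is a half-space in $\xi$. Hence $\|\hat g_\sigma-\bar g_\sigma\|\le C\delta$ for all $\theta$ and all admissible $\sigma$ simultaneously. For small $\kappa'$, Lemma 2 proves the claim for smoothed-stationary points.

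Next let $g\in\mathcal G_\delta(\theta)$ have norm at most $\kappa\alpha$. Then $g=\nabla S+\frac1n\sum_i\sigma_i\nabla Z_i$, where $|\sigma_i|\le1$, and $\sigma_i=\operatorname{sgn}Z_i$ whenever $|Z_i|>\delta$. By (5), $\mathbb E_n|\langle a,w\rangle|\le2$ for unit $w$. So $\|\nabla V(y)\|\le4$, and $\|y\|>4$ by (3). A slab is a difference of two half-spaces, so (5) also gives

$$\|g-\hat g_{\rm sgn}\|\le2\sup_{\|w\|=1}\mathbb E\big[\mathbf 1\{|Z|\le\delta\}\,|\langle\nabla Z,w\rangle|\big]+C\delta.$$

To bound this expectation, pass to the fair law at the cost of a factor $2$, and condition on $\omega'$. The event $|Z|\le\delta$ confines $a'=\langle a,y\rangle/\|y\|$ to an interval of length at most $\delta/2$ inside $[-2,2]$. The density of $a'$ is at most $1$. Given such an $a'$, formula (4) bounds the conditional mean of $|\langle\nabla Z,w\rangle|$ by $2+\sqrt{d/(d-1)}+C$. The expectation is thus at most $C\delta$. So $\|g-\bar g_{\rm sgn}\|\le C\delta$, and Lemma 2 applies again for small $\kappa'$.

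For the second claim, note that $V(y)\ge5\|y\|-C$ and $\bar F(0)\le C$. So there is an absolute constant $R$ such that $\|y_0\|\le R$, and $F\ge V\ge\bar F(y_0)$ whenever $\|y\|>R$. For $\|y\|\le R$, inequality (5) and comparison with the fair law give $\big|V(y)+\mathbb E_n|Z|-\bar F(y)\big|\le C\alpha$. Finally, $S-V$ is nonnegative everywhere and at most $C\alpha T$ at $\theta_0$. ▫

### 3.4 The lower bound

Each hidden vector carries order $d$ bits, and each biased sign reveals order $\alpha^2$ bits. The next lemma makes this count precise. Put $m=\lfloor d/(32\alpha^2)\rfloor$.

**Lemma 4 (Cost of finding the hidden vectors).** For any $n$, an algorithm that makes at most $M=\lfloor Tm/2\rfloor$ queries to the random instance outputs a point with all $s_j<0.1$ with probability at most $1/10$.

*Proof.* Regard the output as one more query point. Say that a point *hits* stage $j$ if $s_j<0.4$. Let $E_j$ be the event that $j$ is hit, and that at most $m$ queries before the first hit have current stage $j$. We show that $\mathbb P(E_j)\le1/20$.

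Condition on the algorithm's randomness, on all $(a_i,\omega_i)$, and on the hidden vectors and signs of the other stages. Then $u_j$ is still uniform on $\mathcal U$. Given $u_j=u$, the signs $b_{ij}$ are independent with means $-\alpha\operatorname{sgn}\langle a_i,u\rangle$.

Consider a simulated run in which $W(s_j)$, $\chi(10s_j-1)$ and $\chi(10s_j-2)$ are replaced by the constant $1$. In this run, stage $j$ counts as current when $s_l\le0.2$ for all $l<j$. Stop the run if it issues an $(m+1)$-st such query, before that query is answered. By Lemma 1, the simulated run depends on $u_j$ only through at most $m$ adaptively chosen signs $b_{ij}$. Its answers agree with the true answers wherever $s_j\ge0.4$. So on $E_j$, the simulated run also issues a point that hits $j$.

Let $P_u$ be the law of the signs it reads when $u_j=u$, and let $P_0$ be their law when the signs are unbiased. Each newly read sign multiplies $dP_u/dP_0$ by $1-\alpha b_{ij}\operatorname{sgn}\langle a_i,u\rangle$. Hence

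$$\mathbb E_{P_0}(dP_u/dP_0)^2\le(1+\alpha^2)^m\le e^{d/32}.$$

Let $I_u$ be the event that some simulated point has $\|x_j-u\|<0.4$. These balls are disjoint as $u$ ranges over $\mathcal U$, so $\sum_uP_0(I_u)\le M+1$. Two applications of the Cauchy–Schwarz inequality give

$$\frac1{|\mathcal U|}\sum_uP_u(I_u)\le\Big(\frac{e^{d/32}(M+1)}{|\mathcal U|}\Big)^{1/2}\le\big(d^2\alpha^{-4}e^{-d/32}\big)^{1/2}\le\frac1{20}.$$

The last two steps use (2). This proves $\mathbb P(E_j)\le1/20$.

Each query has at most one current stage. So at most $T/2$ stages are current in more than $m$ queries. If the output hits every stage, at least $T/2$ of the events $E_j$ occur. Markov's inequality bounds the probability of this by $1/10$. ▫

Rescaling gives the lower bound. The free parameter $r$ is the length of one stage.

**Theorem 5 (Lower bound for both criteria).** There is an absolute constant $A\ge1$ with the following property. Suppose $G\ge3\zeta$ and $r>0$ satisfy

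$$A\zeta\le\beta r\le\frac{G}{A\sqrt{\log(G/\zeta)}},\qquad A\zeta r\le D\le\frac{G^2r}\zeta. \tag{6}$$

Consider any algorithm that makes at most $G^2D/(A\zeta^3r)$ queries. There is an instance with $K=2$ satisfying Assumption 1 on which, with probability at least $8/9$, its output is neither $(\zeta r/A,\zeta)$-stationary nor $(\beta r^2/A,\zeta)$-smoothed-stationary.

*Proof.* Let $C_0\ge1$ bound the constants in Lemma 1 and in the second claim of Lemma 3. Put

$$d=\Big\lfloor\frac{G^2}{\beta^2r^2}\Big\rfloor,\qquad\alpha=\frac{C_0\zeta}{\kappa\beta r},\qquad T=\Big\lfloor\frac{\kappa^2D}{2C_0^2\zeta r}\Big\rfloor,\qquad\varsigma=\frac{\beta r^2}{C_0}.$$

For large $A$, condition (6) gives $\alpha\le1/2$, $T\ge1$, and $d\ge C_*\log(G/\zeta)\ge C_*\log(1/\alpha)$. It also gives

$$\alpha^2T\le\frac{\zeta D}{2\beta^2r^3}\le\frac{G^2}{2\beta^2r^2}\le d.$$

So (2) holds.

Replace every loss $\ell(\theta)$ by $\varsigma\ell(\theta/r)$, and $\theta_0$ by $r\theta_0$. The new gradients are $\beta$-Lipschitz and have norm at most $\beta r\sqrt d\le G$. On the event of Lemma 3, the initial gap is at most $C_0\varsigma\alpha T=C_0\zeta rT/\kappa\le D$. The gradient tolerance $\kappa\alpha$ becomes $\zeta$. The activity tolerance $\kappa'\alpha$ becomes $\kappa'\zeta r/\kappa\ge\zeta r/A$. The width $2$ becomes $2\varsigma\ge\beta r^2/A$. Both criteria only weaken as their first parameter grows.

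The budget of Lemma 4 is at least $cTd/\alpha^2$, which is at least $G^2D/(A\zeta^3r)$ for large $A$. Conditional on the event of Lemma 3, the algorithm therefore meets either criterion with probability at most $(1/10)/(9/10)=1/9$. Some instance in this event has success probability at most $1/9$. ▫

### 3.5 A matching rate for the smoothed loss

Both upper bounds use a standard form of the descent lemma. If $\nabla\Psi$ is $L$-Lipschitz and $\eta L\le1/2$, then for every vector $g$,

$$\Psi(\theta-\eta g)\le\Psi(\theta)-\frac\eta2\|\nabla\Psi(\theta)\|^2-\frac\eta4\|g\|^2+\frac\eta2\|g-\nabla\Psi(\theta)\|^2. \tag{7}$$

The next proof follows Condat & Richtárik (2025), with minibatches in place of full gradients.

**Proposition 6 (PAGE on the smoothed loss).** If $\zeta^2/\beta\le\rho\le G^2/\beta$, then

$$Q^{\rm sm}(\rho,\zeta)\le C\,\frac{G^2(D+G^2/\beta)}{\zeta^3}\sqrt{\frac\beta\rho}.$$

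*Proof.* Put $\tau=\rho$, $L=2G^2/\rho$, $B=\lceil32G^2/\zeta^2\rceil$ and $\eta=1/(2\sqrt{BL\beta})$. Then $2\beta\le L\le B\beta$, so $\eta L\le1/2$. By (1), each $\nabla f_i$ is $L$-Lipschitz. The function $f_i+\frac\beta2\|\cdot\|^2$ is a log-mean-exp of convex functions and hence convex. Cocoercivity of its gradient gives, for $v=\nabla f_i(\theta')-\nabla f_i(\theta)$,

$$\|v\|^2\le(L-\beta)\langle v,\theta'-\theta\rangle+L\beta\|\theta'-\theta\|^2.$$

For $\theta'=\theta-\eta g$ and $\vartheta=(L-\beta)\eta\le1/2$, this implies

$$\|v\|^2+\vartheta\|g+v\|^2\le\Big(\vartheta+\frac1{2B}\Big)\|g\|^2. \tag{8}$$

Run $\theta_{t+1}=\theta_t-\eta g_t$, where $g_0$ averages $\nabla f_i(\theta_0)$ over $B$ independent uniform indices. With probability $1/B$, let $g_{t+1}$ be a fresh average of this kind at $\theta_{t+1}$. Otherwise let $g_{t+1}=g_t+\nabla f_i(\theta_{t+1})-\nabla f_i(\theta_t)$ for one uniform index $i$. Define

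$$X_t=\mathbb E\|g_t\|^2,\qquad R_t=\mathbb E\|\nabla F_\tau(\theta_t)\|^2,\qquad Y_t=\mathbb E\|g_t-\nabla F_\tau(\theta_t)\|^2+\vartheta X_t.$$

By (8),

$$Y_{t+1}\le\Big(1-\frac1B\Big)Y_t+\frac{X_t}{2B}+\frac1B\Big(\frac{2G^2}B+\frac{R_{t+1}}2\Big).$$

Also $BY_0\le G^2(1+BL\eta)\le G^2/(\beta\eta)$. With all sums over $t<N$, we obtain

$$\sum Y_t\le\frac{G^2}{\beta\eta}+\frac12\sum X_t+\frac12\sum R_t+\frac{2NG^2}B.$$

By (1) and (7), $\sum R_t+\frac12\sum X_t\le2(D+\rho)/\eta+\sum Y_t$. Together these give

$$\frac1N\sum R_t\le\frac{6(D+G^2/\beta)}{\eta N}+\frac{\zeta^2}8.$$

Take $N=\lceil48(D+G^2/\beta)/(\eta\zeta^2)\rceil$. A uniformly chosen iterate then has $\|\nabla F_\tau\|>\zeta$ with probability at most $1/4$. The expected number of queries is at most $B+3N\le CN$. Stopping at four times this bound adds at most $1/4$ to the failure probability. ▫

### 3.6 A faster algorithm for the original loss

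The variance of a sampled gradient difference is large when the Gibbs weights move. We penalize this movement with the triangular discrimination (Topsøe, 2000). For positive probability vectors $q,z$, it is defined by the first formula below, and the second follows from the Cauchy–Schwarz inequality:

$$\Delta(q,z)=\sum_k\frac{(q_k-z_k)^2}{q_k+z_k},\qquad\|q-z\|_1^2\le2\Delta(q,z). \tag{9}$$

Its partial derivatives are bounded. As a result, the penalized gradient is still a mixture of candidate gradients.

**Lemma 7 (Penalties only reweight the candidates).** Let $\psi(\theta)=f_i(\theta)+\frac\tau{4J}\sum_z\Delta(q_i(\theta),z)$, where the sum runs over a list of at most $J$ fixed positive probability vectors. Then $\nabla\psi=\sum_kw_k\nabla\ell_{ik}$ for a probability vector $w=w(\theta)$ with $w_k\le2q_{ik}$. Moreover,

$$\|\nabla\psi(\theta)-\nabla\psi(\theta')\|\le\beta\|\theta-\theta'\|+4G\|q_i(\theta)-q_i(\theta')\|_1. \tag{10}$$

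*Proof.* Write $q=q_i(\theta)$. For one vector $z$, put $\nu_k=z_k^2/(q_k+z_k)^2\in[0,1]$ and $\bar\nu=\sum_kq_k\nu_k$. We have $\partial\Delta/\partial q_k=1-4\nu_k$ and $\tau\nabla q_k=q_k(\nabla\ell_{ik}-\nabla f_i)$. Hence

$$\frac\tau4\nabla_\theta\Delta(q,z)=\sum_kp_k\nabla\ell_{ik},\qquad p_k=p_k(q,z)=q_k(\bar\nu-\nu_k).$$

Here $\sum_kp_k=0$ and $|p_k|\le q_k$. So $w=q+J^{-1}\sum_zp(q,z)$ is a probability vector with $w\le2q$.

The derivative of $q_k\nu_k$ in $q_k$ is $z_k^2(z_k-q_k)/(q_k+z_k)^3\in[-1,1]$. Thus the vector $(q_k\nu_k)_k$ and the number $\bar\nu$ are $1$-Lipschitz functions of $q$ in $\|\cdot\|_1$. It follows that $p$ is $3$-Lipschitz and $w$ is $4$-Lipschitz in $q$. Changing first the gradients and then the weights gives (10). ▫

The algorithm keeps $J$ past iterates as anchors. Anchor $j$ moves to the current iterate every $2^j$ steps. With $t_j=2^j\lfloor t/2^j\rfloor$, define

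$$\psi_{t,i}(\theta)=f_i(\theta)+\frac\tau{4J}\sum_{j=0}^{J-1}\Delta\big(q_i(\theta),q_i(\theta_{t_j})\big),\qquad\Psi_t=\frac1n\sum_i\psi_{t,i}.$$

Put $B=2^J$ and $B_t=\gcd(t,B)$, so that $B_0=B$. When $B_t<B$, put $t^-=t-B_t$.

**Algorithm 1: Descent with anchored adversarial weights**

Input: $\theta_0$, temperature $\tau$, depth $J$, step size $\eta$, and a multiple $N$ of $B$.

1. For $t=0,\dots,N-1$, perform steps 2 to 5.
2. Draw $B_t$ independent uniform indices $i$.
3. If $B_t=B$, let $g_t$ be the average of $\nabla\psi_{t,i}(\theta_t)$ over these indices.
4. Otherwise, let $g_t$ be $g_{t^-}$ plus the average of $\nabla\psi_{t,i}(\theta_t)-\nabla\psi_{t^-,i}(\theta_{t^-})$.
5. Set $\theta_{t+1}=\theta_t-\eta g_t$.
6. Output a uniformly chosen $\theta_t$ with $t<N$.

Weights at the anchors are recomputed when needed, so nothing is stored per example.

**Theorem 8 (Complexity of Algorithm 1).** Let Assumption 1 hold, with any $n$ and $K$. Let $0<\zeta\le G$ and $0<\rho\le D$, and put $\Lambda=\log(16KG/\zeta)$. With the parameters in the proof, Algorithm 1 outputs $\theta$ with $\mathbb E\operatorname{dist}(0,\mathcal G_\rho(\theta))\le\zeta/2$. Its number of queries is at most

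$$C\Big(\Lambda^4\,\frac{G^2D}{\rho\zeta^2}+\Lambda^2\,\frac{\beta GD}{\zeta^3}\Big).$$

*Proof.* Choose

$$\tau=\frac\rho\Lambda,\qquad J=\Big\lceil\log_2\frac{32G^2}{\zeta^2}\Big\rceil,\qquad\eta=\min\Big\{\frac\tau{128JG^2},\ \frac1{4\beta\sqrt B}\Big\},$$

and let $N$ be the least multiple of $B$ with $N\ge128D/(\eta\zeta^2)$. Put $e_t=g_t-\nabla\Psi_t(\theta_t)$. Define $P_t=\frac1n\sum_i\Delta(q_i(\theta_t),q_i(\theta_{t^-}))$ if $B_t<B$, and $P_t=0$ otherwise.

*Estimation error.* Suppose $B_t=2^h<B$. For $j\le h$, anchor $j$ equals the current iterate both at time $t^-$ and at time $t$. Its penalty is then at a minimum, so it contributes to neither gradient in step 4. For $j>h$, anchor $j$ is the same at both times. Each difference in step 4 is therefore a gradient difference of a single function of the form in Lemma 7. The new indices are independent of the past, so (9) and (10) give

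$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t^-}\|^2+\frac1{B_t}\mathbb E\big[2\beta^2\|\theta_t-\theta_{t^-}\|^2+64G^2P_t\big].$$

If $B_t=B$, then $\mathbb E\|e_t\|^2\le G^2/B$.

Unroll this recursion along $t,t^-,(t^-)^-,\dots$, down to the start of the current block of $B$ steps. A time $s$ occurs in this chain exactly when $s\le t<s+B_s$. Summing over $t$ therefore cancels the factors $1/B_s$. Also $\|\theta_s-\theta_{s^-}\|^2\le B_s\eta^2\sum_{s^-\le t<s}\|g_t\|^2$. The intervals $[s^-,s)$ with the same $B_s$ are disjoint, and the possible values of $B_s<B$ sum to less than $B$. With all sums over $t<N$, we obtain

$$\sum\mathbb E\|e_t\|^2\le\frac{NG^2}B+2\beta^2\eta^2B\sum\mathbb E\|g_t\|^2+64G^2\sum\mathbb EP_t. \tag{11}$$

*Release of penalties.* From time $t-1$ to time $t$, every anchor either stays or moves to $\theta_t$. An anchor that moves has its penalty at $\theta_t$ reset to zero. If $B_t=2^h<B$, anchor $h$ moves from $\theta_{t^-}$ to $\theta_t$. Hence, for $t\ge1$,

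$$\Psi_t(\theta_t)\le\Psi_{t-1}(\theta_t)-\frac\tau{4J}P_t. \tag{12}$$

This gain pays for the last term of (11).

*Descent.* By (1) and (10), $\nabla\Psi_t$ is Lipschitz with constant $\beta+4G^2/\tau\le1/(2\eta)$. Also $\Psi_0(\theta_0)=F_\tau(\theta_0)$ and $\Psi_N\ge F_\tau$. So $\Psi_0(\theta_0)-\Psi_N(\theta_N)\le D+\tau\log K\le2D$. Summing (7) and (12), and inserting (11), gives

$$\frac\eta2\sum\mathbb E\|\nabla\Psi_t(\theta_t)\|^2\le2D+\frac{\eta NG^2}{2B}+\Big(\beta^2\eta^3B-\frac\eta4\Big)\sum\mathbb E\|g_t\|^2+\Big(32\eta G^2-\frac\tau{4J}\Big)\sum\mathbb EP_t.$$

Both brackets are nonpositive by the choice of $\eta$. Therefore

$$\frac1N\sum\mathbb E\|\nabla\Psi_t(\theta_t)\|^2\le\frac{4D}{\eta N}+\frac{G^2}B\le\frac{\zeta^2}{16}.$$

*Stationarity.* We now argue as in Theorem 9 of Sert (2026), with the weights of Lemma 7. For each example, they put mass at most $2Ke^{-\rho/\tau}$ on candidates that are not $\rho$-active. Moving this mass to a maximizing candidate changes the mixture by at most $4GKe^{-\rho/\tau}=\zeta/4$. Hence $\operatorname{dist}(0,\mathcal G_\rho(\theta_t))\le\|\nabla\Psi_t(\theta_t)\|+\zeta/4$. Jensen's inequality gives the stated accuracy.

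*Queries.* A block of $B$ steps draws $B+JB/2$ indices, and each index is queried at no more than $J+1$ points. The total is at most $CJ^2N$. Substituting $J\le C\Lambda$ and $B\le64G^2/\zeta^2$, and using $\rho\le D$, gives the stated bound. ▫

## 4 Results and Discussion

Section 4.1 combines the bounds. Section 4.2 interprets the gap between them, and Section 4.3 records their scope.

### 4.1 Comparison of the two problems

**Theorem 9 (The price of smoothing).** There are absolute constants $c,C>0$ with the following property. Suppose

$$G\ge C\zeta,\qquad\frac{\zeta^2}\beta\le\rho\le\frac{cG^2}{\beta\log(G/\zeta)},\qquad C\rho\le D\le\frac{G^2}\zeta\sqrt{\frac\rho\beta}. \tag{13}$$

Then

$$c\,\frac{G^2D}{\zeta^3}\sqrt{\frac\beta\rho}\ \le\ Q^{\rm sm}(\rho,\zeta)\ \le\ C\,\frac{G^2(D+G^2/\beta)}{\zeta^3}\sqrt{\frac\beta\rho},$$

$$c\,\frac{G^2D}{\rho\zeta^2}\ \le\ Q(\rho,\zeta)\ \le\ C\Big(\frac{G^2D}{\rho\zeta^2}+\frac{\beta GD}{\zeta^3}\Big)\log^4\frac G\zeta.$$

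*Proof.* The upper bounds follow from Proposition 6, and from Theorem 8 with Markov's inequality.

For the first lower bound, apply Theorem 5 with $r=A\sqrt{\rho/\beta}$. Then $\beta r\ge A\zeta$ and $A\zeta r\le A^2\rho$, so (13) implies (6). Also $\beta r^2/A\ge\rho$.

For the second, apply Theorem 5 with the smaller smoothness constant $\beta'=\zeta^2/\rho\le\beta$ and with $r=A\rho/\zeta$. Then $\beta'r=A\zeta$, $A\zeta r=A^2\rho$ and $r\ge\sqrt{\rho/\beta}$, so (13) again implies (6). Also $\zeta r/A=\rho$. ▫

The lower bound on $Q$ extends to every $K\ge2$ by duplicating a candidate. Under (13), the bounds on $Q$ match up to logarithms whenever $\rho\le G\zeta/\beta$. The bounds on $Q^{\rm sm}$ match up to an absolute constant whenever $D\ge G^2/\beta$. When both conditions hold, smoothing costs a factor $\sqrt{\beta\rho}/\zeta$, up to logarithms.

Now fix $G,\beta,D$ and let $\rho=\zeta^a$ with $1\le a<2$. Condition (13) then holds for all small $\zeta$. Table 1 lists the resulting exponents.

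**Table 1.** Exponent of $1/\zeta$ in the number of queries, ignoring logarithms.

| Result | $\rho=\zeta^a$ | $\rho=\zeta$ |
|---|---|---|
| Sert (2026), Corollary 10 | $4+a$ | $5$ |
| Cutkosky et al. (2023), converted as in Section 2.1 | $3+a$ | $4$ |
| Optimal for a small smoothed gradient | $3+a/2$ | $7/2$ |
| Optimal for $(\rho,\zeta)$-stationarity | $2+a$ | $3$ |

For $\rho=\zeta$, the last exponent equals that of SPIDER for smooth losses with no adversary.

### 4.2 Why smoothing loses

A shared rule prescribes the adversary's weights from the current losses. Stationarity of the original loss lets each example choose any weights on its nearly active candidates. Theorem 5 measures the difference. The same instance is hard for smoothings of width up to order $\beta r^2$, but is shown hard for activity tolerances only up to order $\zeta r$. Theorem 8 shows that, in the range of Table 1, this gap is not a weakness of the proof.

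Algorithm 1 makes use of the free choice of weights. Its weights depend on each example's losses at $J$ earlier iterates. They stay below twice the Gibbs weights, so the transfer argument still works. The gradient of $F_\tau$ itself need not be small at the output.

### 4.3 Limitations

The bound on $Q^{\rm sm}$ limits every analysis that passes through a small smoothed gradient with a shared rule of width $\rho$. It does not exclude that the iterates of a smoothing method become $(\rho,\zeta)$-stationary earlier. All results assume fixed candidates and global constants, as does the rate that they improve. The hard instances are abstract smooth losses with large dimension and many examples, and we do not realize them with a neural network. We bound the gradient variance by $G^2$ and do not treat it as a separate parameter. One query evaluates all $K$ candidates. We claim no matching bounds outside the stated ranges, and the logarithmic gap for $Q$ remains open.

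## 5 Conclusion

We determined how far the stationarity rate of smoothed adversarial training can be improved for fixed candidates with globally Lipschitz and smooth losses. With fixed problem constants and $\rho=\zeta$, the exponent $5$ can be lowered to $7/2$, and no further, as long as one asks for a small smoothed gradient. The optimal exponent for the original criterion is $3$. It is attained, up to logarithms, by penalizing movement of the adversary's weights. Whether such penalties also help when the candidates are regenerated during training is an open question.
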